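\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HA}{\mathsf{HA}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\IPC}{\mathsf{IPC}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\iLP}{\mathsf{iLP}}
\newcommand{\JT}{\mathsf{iJT4}}
\newcommand{\JV}{\mathsf{iJV}}
\newcommand{\iS}{\mathsf{iS4}}
\newcommand{\iSV}{\mathsf{iS4V}}
\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\Prf}{\mathrm{Prf}}
\newcommand{\Prov}{\mathrm{Pr}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Inc}{\mathrm{Inc}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\dd}{\mathsf{d}}
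\newcommand{\bang}{{!}}
\newcommand{\Sys}{\mathfrak{S}}
\newcommand{\gn}[1]{\ulcorner #1\urcorner}

\begin{document}

\title{Provability Semantics\\for Intuitionistic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that iJT4, with any finite constant specification, is sound and complete for Heyting arithmetic when proof predicates are required to satisfy explicit reflection instead of being provably decidable. For $\Sigma_1$ proof predicates a stronger logic results. We axiomatize it using one more operation on proofs, show that its validity problem for finite constant specifications is coNEXP-complete, and identify the modal logic that it makes explicit.
\end{abstract}

\section{Introduction}

In justification logic, a modal statement $\Box A$ gives way to a statement $t:A$ that names a reason $t$ for $A$. In Artemov's Logic of Proofs $\LP$ the reasons are proofs in Peano arithmetic. This logic realizes $\mathsf{S4}$ and is arithmetically complete, so it provides $\mathsf{S4}$ with an exact provability semantics~\cite{Art01}.

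Over an intuitionistic base, the two properties have so far belonged to different systems. Marti and Studer~\cite{MS16a,MS16b} study $\JT$, the intuitionistic version of $\LP$. They show that it is complete for modular models and that it realizes the intuitionistic modal logic $\iS$. Artemov and Iemhoff~\cite{AI07} and Dashkov~\cite{Das11} determine the logic of proofs of Heyting arithmetic $\HA$. Their system $\iLP$ is considerably stronger than $\JT$: it proves $t:A\lor\neg\,t:A$ and has operations for the admissible rules of $\HA$. Accordingly, \cite{MS16a} regards axioms for admissible rules as necessary for arithmetical completeness.

The results on $\iLP$ concern proof predicates that are \emph{provably decidable}. We replace this requirement by one of its consequences, explicit reflection: for each number $n$ and each sentence $\varphi$, the theory proves that $\varphi$ holds if $n$ is a proof of $\varphi$. We also demand that having a proof be provably equivalent to standard provability. For Peano arithmetic, $\LP$ remains sound. For $\HA$, the logic turns out to depend on the logical form of the proof predicate. Our results are as follows.

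\begin{enumerate}
\item With any finite constant specification, $\JT$ is arithmetically complete for $\HA$ (Theorem~\ref{t:jt}). A single proof predicate with fixed operations suffices, and in the standard model it defines a primitive recursive relation. No prenex proof predicate for $\HA$ is complete for $\JT$ (Theorem~\ref{t:prenex}). There is, however, a $\Sigma_1$ proof predicate that is complete for $\JT$ over a theory between $\HA$ and $\HA+\Con(\HA)$.
\item The logic of the $\Sigma_1$ proof predicates of $\HA$ is obtained from $\JT$ by adding an operation that splits proofs of disjunctions, together with a form of Visser's rules (Theorem~\ref{t:jv}). Here the constant specification of the logic has to be axiomatically appropriate. Validity under finite constant specifications is coNEXP-complete (Theorem~\ref{t:complexity}).
\item The modal formulas with a valid realization are exactly the theorems of $\iS$ in the first case, and exactly those of an explicitly given extension of $\iS$ in the second (Corollary~\ref{c:modal}).
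\end{enumerate}

As in Artemov's theorem, the complete proof predicates are built by diagonalization. As in provability logic, the counterexamples for the first result use models in which $\HA$ is inconsistent.

We draw on several earlier ideas. De Jongh and Visser~\cite{dJV96} showed that the unsound theory $\HA^*$ has only derivable admissible rules. Lemma~\ref{l:eta} is in the same spirit, and we prove it by combining Smory\'nski's models~\cite{Smo73} with a theorem of Woodin~\cite{Woo11}. The second result uses Visser's work on $\Sigma_1$ substitutions~\cite{Vis02}, Iemhoff's analysis of admissibility~\cite{Iem01}, and Ghilardi's unifiers~\cite{Ghi99}. Mojtahedi~\cite{Moj22} has extended the last two to formulas with parameters, and his is the closest earlier work on the propositional side. We prove the versions that we need.

\section{Intuitionistic Justification Logic}

We recall $\JT$ from~\cite{MS16a} and introduce its extension $\JV$.

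\begin{definition}[Terms and Formulas]
Terms are built from countably infinite sets of constants and variables by the operations $s\cdot t$, $s+t$ and $\bang t$. The \emph{extended language} has a further operation $\dd t$. Formulas are built from atomic propositions $p_0,p_1,\dots$ and $\bot$ by $\land$, $\lor$, $\to$ and $t:A$.

A formula $t:A$ is called an \emph{assertion}. Its subformulas include those of $A$. An \emph{atom} is an atomic proposition or an assertion. We write $\vdash_\IPC$ for intuitionistic propositional derivability, with the atoms treated as propositional variables. The empty conjunction is $\top$ and the empty disjunction is $\bot$.
\end{definition}

\begin{definition}[The Logics]
The axioms of $\JT$ are the instances of the axiom schemes of intuitionistic propositional logic and of
\begin{itemize}
\item[(J)] $s:(A\to B)\to(t:A\to s\cdot t:B)$;
\item[(+)] $s:A\to s+t:A$ and $t:A\to s+t:A$;
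\item[(T)] $t:A\to A$;
\item[(4)] $t:A\to\bang t:t:A$.
\end{itemize}
The logic $\JV$ is formulated in the extended language and has in addition
\begin{itemize}
\item[(D)] $t:(A\lor B)\to(\dd t:A\lor\dd t:B)$;
\item[(V)] $t:\bigl(E\to\bigvee_{i=n+1}^m A_i\bigr)\to\bigvee_{i=1}^m E[A_i]$.
\end{itemize}
In (V) we have $0\le n\le m$ and $E=\bigwedge_{i=1}^n(A_i\to B_i)$. The formula $E[A]$ is $A$ if $A$ is an assertion, and $E\to A$ otherwise.

A \emph{constant specification} $\CS$ for either logic is a set of pairs $(c,A)$, where $c$ is a constant and $A$ is an axiom of that logic. It is \emph{axiomatically appropriate} if every axiom occurs in some pair, and \emph{total} if it contains all pairs. The systems $\JT_\CS$ and $\JV_\CS$ add the formulas $c:A$ with $(c,A)\in\CS$ and are closed under modus ponens.
\end{definition}

Axiom (D) is a uniform version of the internalized disjunction property of~\cite{MS18}. Axiom (V) is modelled on Visser's rules with parameters~\cite{Vis02,Moj22}. One instance is $t:\neg\neg\,s:A\to s:A$, which expresses Markov's rule.

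A set of formulas is \emph{prime} if it is consistent, is deductively closed, and has the disjunction property. The following facts from~\cite{MS16a} hold for both logics, with the same proofs.

\begin{lemma}
The deduction theorem holds. If $N\nvdash A$, then some prime set includes $N$ and omits $A$. If $\CS$ is axiomatically appropriate and $\vdash A$, then $\vdash t:A$ for some term $t$ without variables.
\end{lemma}

\section{Arithmetical Interpretations}

We first define the semantics and observe soundness. Then we construct a canonical proof system, which reduces completeness to a question about propositional substitutions.

We formulate $\HA$ with symbols for the primitive recursive functions. A formula is \emph{strictly $\Sigma_1$} if it has the form $\exists z\,(f=0)$, and \emph{$\Sigma_1$} if it is equivalent to such a formula in $\HA$. Throughout, $T$ is $\HA$ or an extension of $\HA$ by one true sentence. The standard formula for ``$y$ is a sentence provable in $T$'' is $\Prov_T(y)$.

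\begin{definition}[Proof System]
A \emph{proof system} for $T$ consists of a formula $\Prf(x,y)$ and total computable functions $\mathbf m,\mathbf a,\mathbf c$. Writing $[n]\varphi$ for $\Prf(\bar n,\gn\varphi)$, we require the following for all numbers $n,k$ and sentences $\varphi,\psi$.
\begin{itemize}
\item[(P1)] $T\vdash\forall y\,(\exists x\,\Prf(x,y)\leftrightarrow\Prov_T(y))$. If $T\vdash\varphi$, then $T\vdash[l]\varphi$ for some $l$.
\item[(P2)] From $n$ one can compute a finite set $X$ with $T\vdash\forall y\,(\Prf(\bar n,y)\to y\in X)$.
\item[(P3)] $T\vdash[n]\varphi\to\varphi$.
\item[(P4)] $T$ proves
\begin{gather*}
[n](\varphi\to\psi)\land[k]\varphi\to[\mathbf m(n,k)]\psi,\\
[n]\varphi\lor[k]\varphi\to[\mathbf a(n,k)]\varphi,\qquad [n]\varphi\to[\mathbf c(n)][n]\varphi.
\end{gather*}
\end{itemize}
A proof system \emph{with splitting} also has a total computable function $\mathbf d$ with
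\[
T\vdash[n](\varphi\lor\psi)\to[\mathbf d(n)]\varphi\lor[\mathbf d(n)]\psi .
\]
A proof system is \emph{$\Sigma_1$} if $\Prf$ is.
\end{definition}

This is the notion of~\cite{Art01} with two changes. Provable decidability is replaced by (P3), and the agreement with standard provability has to be provable. Our soundness arguments use neither (P2) nor the first half of (P1).

\begin{definition}[Validity]
An \emph{interpretation} $*$ in a proof system maps atomic propositions to sentences, and variables and constants to numbers. It commutes with the connectives, reads $\cdot,+,\bang,\dd$ as $\mathbf m,\mathbf a,\mathbf c,\mathbf d$, and satisfies $(t:A)^*=[t^*]A^*$. It \emph{respects} $\CS$ if $T\vdash(c:A)^*$ for all $(c,A)\in\CS$.

A formula $F$ is \emph{valid under $\CS$} in a proof system if $T\vdash F^*$ for every interpretation in that system that respects $\CS$.
\end{definition}

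Conditions (P3) and (P4) give the next lemma by induction on derivations.

\begin{lemma}[Soundness of $\JT_\CS$]\label{l:soundjt}
Every theorem of $\JT_\CS$ is valid under $\CS$ in every proof system.
\end{lemma}

For completeness we single out finitely many axioms.

\begin{definition}[Closure]
Let $F$ be a formula and let $\CS$ be finite. Let $\Phi_0$ consist of the subformulas of $F$ and of the formulas $c:A$ with $(c,A)\in\CS$. Let $\mathcal T$ be the set of all subterms of terms occurring in $\Phi_0$.

A \emph{clause} is an instance of (J), (+), (4) or (D). Its \emph{conclusions} are the one or two assertions displayed in the final consequent of the scheme, and its \emph{premises} are the assertions displayed as antecedents. Let $J$ be the least set of assertions that contains those in $\Phi_0$ and has the following property: if the premises of a clause are in $J$ and the leading term of its conclusions is in $\mathcal T$, then its conclusions are in $J$.

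The set $\Ax^-$ consists of these clauses and the formulas $c:A$ with $(c,A)\in\CS$. The set $\Ax$ adds $t:A\to A$ for each $t:A\in J$. Finally, $\Phi$ is the set of subformulas of $\Ax\cup\{F\}$.
\end{definition}

If $t:A\in J$, then $t\in\mathcal T$ and $A\in\Phi_0\cup J$. Hence the assertions in $\Phi$ are exactly those in $J$.

All these sets have polynomial size. Indeed, let $e(t)$ count the $A\notin\Phi_0$ with $t:A\in J$. Then $e(s+t)\le e(s)+e(t)$ and $e(\bang t)\le e(t)+|\Phi_0|$, and $e$ vanishes on all other terms.

\begin{definition}[Solution]
A \emph{solution} of $(F,\CS)$ in $T$ is a map $\sigma$ from the atoms in $\Phi$ to sentences such that $T\vdash\sigma(A)$ for all $A\in\Ax$. Here $\sigma$ is extended so as to commute with the connectives.
\end{definition}

Fix a sentence $\eta$ with $T\vdash\eta\to\Prov_T(\gn\eta)$. A \emph{condition} is either $\top$ or a sentence $\eta\land\chi$ with $\chi$ strictly $\Sigma_1$. Every condition $\gamma$ satisfies
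\begin{equation}\label{e:self}
T\vdash\gamma\to\Prov_T(\gn\gamma).
\end{equation}
From conditions $\gamma,\delta$ we can compute a condition $\gamma\sqcap\delta$ equivalent to $\gamma\land\delta$. The truth definition for strictly $\Sigma_1$ sentences yields a formula $\Tr$ with $\HA\vdash\Tr(\gn\gamma)\leftrightarrow\gamma$ for all conditions $\gamma$. If $\eta=\top$, then $\Tr$ is $\Sigma_1$.

An \emph{entry} is a pair $(\gamma,\varphi)$ of a condition and a sentence. It is \emph{correct} if $T\vdash\gamma\to\varphi$. A proof will be a finite set of correct entries, and it will prove those conclusions whose conditions hold.

\begin{definition}[Canonical Proof Predicate]
A \emph{package} $P$ consists of a pair $(F,\CS)$ with $\CS$ finite, a solution $\sigma$ of it that maps assertions to conditions, and $T$-proofs of $\sigma(A)$ for all $A\in\Ax$.

An \emph{ordinary} number is a code $\langle0,\ell\rangle$, where $\ell$ is a finite list of entries with proofs of their correctness. Its entries are those listed. A \emph{special} number is a code $\langle1,P,t\rangle$, where $P$ is a package and $t$ is in the set $\mathcal T$ of $P$. Given a formula $R(x,y)$, define $A^P$ for $A\in\Phi$ by commuting with the connectives and setting
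\[
p_i^P:=\forall z\,(z=\bar i\to\sigma(p_i)),\qquad
(t:B)^P:=R\bigl(\overline{\langle1,P,t\rangle},\gn{B^P}\bigr).
\]
The entries of $\langle1,P,t\rangle$ are the pairs $(\sigma(t:B),B^P)$ with $t:B\in J$. All other numbers have no entries.

The finite set $\Ent(\gn R,n)$ of entries of $n$ is primitive recursive in $\gn R$ and $n$. By diagonalization there is a formula
\[
\Prf(x,y)\ :=\ \exists g\,\bigl((g,y)\in\Ent(r,x)\land\Tr(g)\land\Prov_T(y)\bigr)
\]
in which $r$ is a closed term whose value is the code of $\Prf$. From now on $R$ is $\Prf$.
\end{definition}

The translations of atomic propositions begin with $\forall$ and those of assertions begin with $\exists$. It follows by induction that $A\mapsto A^P$ is injective. Moreover, $A^P$ is an implication or a disjunction only if $A$ is one.

\begin{lemma}[Truth Lemma]\label{l:truth}
For each package $P$ and each $A\in\Phi$ we have $T\vdash A^P\leftrightarrow\sigma(A)$.
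\end{lemma}

\begin{proof}
By induction on $A$. The only nontrivial case is $A=t:B$. By injectivity, $\langle1,P,t\rangle$ has exactly one entry with conclusion $B^P$, so
\[
T\vdash A^P\leftrightarrow\sigma(A)\land\Prov_T(\gn{B^P}).
\]
Since $A\to B$ is in $\Ax$, the induction hypothesis gives $T\vdash\sigma(A)\to B^P$. By \eqref{e:self}, the first conjunct therefore implies the second.
\end{proof}

\begin{theorem}[Canonical Proof System]\label{t:transfer}
There are operations that make $\Prf$ a proof system $\Sys(T,\eta)$ with the following property. Let $\CS$ be finite, and let $\sigma$ be a solution of $(F,\CS)$ that maps assertions to sentences $T$-equivalent to conditions. If $T\nvdash\sigma(F)$, then $F$ is not valid under $\CS$ in $\Sys(T,\eta)$.

This holds for the language without $\dd$. It holds for the extended language, with a splitting operation, provided that
\begin{itemize}
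\item[(S)] for each correct entry $(\gamma,\varphi\lor\psi)$ there are correct entries $(\gamma_1,\varphi)$ and $(\gamma_2,\psi)$ with $T\vdash\gamma\to\gamma_1\lor\gamma_2$.
\end{itemize}
\end{theorem}

\begin{proof}
By the truth lemma, all entries of all numbers are correct. With \eqref{e:self} we get
\begin{equation}\label{e:entries}
T\vdash[n]\varphi\leftrightarrow\bigvee\{\gamma\mid(\gamma,\varphi)\text{ is an entry of }n\}.
\end{equation}
This gives (P3), and (P2) is clear. A $T$-proof of $\varphi$ can be turned into an ordinary number with the entry $(\top,\varphi)$, and $\HA$ verifies this. Hence (P1) holds.

On special numbers from the same package we put
\[
\mathbf m(\langle1,P,s\rangle,\langle1,P,t\rangle):=\langle1,P,s\cdot t\rangle\qquad\text{if }s\cdot t\in\mathcal T,
\]
and likewise for $\mathbf a$, $\mathbf c$ and $\mathbf d$. Consider the requirement on $\mathbf m$ for these arguments. By \eqref{e:entries}, its antecedent is refutable unless $\varphi=A^P$ and $\psi=B^P$, where $s:(A\to B)$ and $t:A$ are in $J$. In that case the corresponding clause is in $\Ax$, and the truth lemma shows that $T$ proves its translation. The other operations are checked in the same way. For $\mathbf c$ note that $[\langle1,P,t\rangle]A^P$ is literally $(t:A)^P$.

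On all remaining arguments, the value is an ordinary number with the following entries.
\begin{itemize}
\item $\mathbf m(n,k)$ has $(\gamma\sqcap\delta,\psi)$ for all entries $(\gamma,\varphi\to\psi)$ of $n$ and $(\delta,\varphi)$ of $k$.
\item $\mathbf a(n,k)$ has the entries of $n$ and those of $k$.
\item $\mathbf c(n)$ has $(\gamma,[n]\varphi)$ for each entry $(\gamma,\varphi)$ of $n$.
\item $\mathbf d(n)$ has two entries as in (S) for each entry $(\gamma,\varphi\lor\psi)$ of $n$.
\end{itemize}
These entries are correct, so the necessary proofs, and the conditions in (S), can be found by search. The requirements on the operations follow from \eqref{e:entries}.

Now let $\sigma$ be as in the statement. After replacing its values by equivalent sentences, we can include it in a package $P$. Put $p^*:=p^P$ for $p\in\Phi$, and $t^*:=\langle1,P,t\rangle$ for the variables and constants in $\mathcal T$. Then $t^*=\langle1,P,t\rangle$ for all $t\in\mathcal T$, so $A^*=A^P$ for all $A\in\Phi$. By the truth lemma, $*$ respects $\CS$ and $T\nvdash F^*$.
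\end{proof}

\section{Arbitrary Proof Predicates}

In this section we work without $\dd$. We look for a sentence $\eta$ under which a $\Sigma_1$ formula behaves as a truth predicate for $\IPC$. We use the following theorem of Woodin~\cite{Woo11}; for this form see~\cite{BE17,Bla18}.

\begin{theorem}[Woodin]
There is a strictly $\Sigma_1$ formula $\rho(x)$ with the following properties.
\begin{enumerate}
\item $\PA\vdash\Con(\PA)\to\forall x\,\neg\rho(x)$.
\item If $M$ is a countable model of $\PA$ and $s$ is an $M$-finite set that includes $\rho^M$, then $M$ has an end extension $M'\vDash\PA$ with $\rho^{M'}=s$.
\end{enumerate}
\end{theorem}

We write $\rho(A)$ for $\rho(\gn A)$, using a coding in which proper subformulas have smaller codes. Let $\Inc:=\Prov_\HA(\gn\bot)$. Call $x$ \emph{small} if no $\HA$-proof of $\bot$ has a code $\le x$. Let $\theta$ be the arithmetical sentence stating that $\neg\rho(\bot)$ and that
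\begin{equation}\label{e:comp}
\rho(A\circ B)\leftrightarrow(\rho(A)\circ\rho(B))
\end{equation}
for all formulas $A\circ B$ with a small code, where $\circ$ is $\land$, $\lor$ or $\to$. Put
\[
\eta:=\Inc\land\theta .
\]
Then $\HA\vdash\eta\to\Prov_\HA(\gn\eta)$, because $\eta$ implies $\Inc$.

\begin{lemma}\label{l:eta}
$\HA+\eta$ proves every instance of \eqref{e:comp}, and for every formula $A$,
\[
\HA+\eta\vdash\rho(A)\quad\Longleftrightarrow\quad{}\vdash_\IPC A .
\]
\end{lemma}

\begin{proof}
Every standard number is provably small. This gives the first claim, and hence the implication from right to left.

Suppose that $\nvdash_\IPC A$. Take a Kripke model on a finite tree $W$ whose root refutes $A$ and in which only atoms of $A$ are ever true. The relation $u\Vdash x$ is primitive recursive, and $\PA$ proves its monotonicity and its recursion clauses. For $u\in W$ let
\[
\varphi_u:=\forall x\,\bigl(\rho(x)\leftrightarrow x\text{ is small}\land u\Vdash x\bigr).
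\]

Let $M$ be a countable model of $\PA+\Inc$ in which all elements of $\rho^M$ are small and forced at $u$. We claim that some model of $\PA+\varphi_u$ is definable in $M$, together with an embedding of $M$ onto an initial segment of it. The small numbers of $M$ form an $M$-finite set that does not change in end extensions. So by Woodin's theorem some end extension of $M$ satisfies $\PA+\varphi_u$. By essential reflexivity, this extension satisfies the consistency statement for each standard finite part of $\PA+\varphi_u$. These statements are $\Pi_1$, so they hold in $M$. Since $M$ is nonstandard, overspill and the arithmetized completeness theorem prove the claim.

Applying Woodin's theorem to the standard model gives a countable model of $\PA$ in which $\rho$ defines $\{\gn\top\}$. It satisfies $\neg\Con(\PA)$ and hence $\Inc$. Starting from this model, we apply the claim along $W$. We obtain models $M_u\vDash\PA+\Inc+\varphi_u$ such that, for $u\le v$, the model $M_v$ is an end extension of $M_u$ definable in $M_u$.

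These structures form a first-order Kripke model. It is a model of $\HA$ by Smory\'nski's argument~\cite{Smo73}: since $W$ is finite, forcing of any fixed formula at $u$ is definable in $M_u$, so induction in the models $M_u$ yields the induction axioms.

A strictly $\Sigma_1$ formula is forced at $u$ exactly if it is true in $M_u$. Thus $\Inc$ is forced. All small elements lie in the model at the root, and for such an element $a$, the node $u$ forces $\rho(a)$ exactly if the model at the root satisfies $u\Vdash a$. The recursion clauses for $\Vdash$ now show that $\theta$ is forced. The root does not force $\rho(A)$.
\end{proof}

Let $\HA^+:=\HA+(\Inc\to\theta)$. This is a subtheory of $\HA+\Con(\HA)$. It has the disjunction and numerical existence properties by the usual slash argument, since the antecedent of its new axiom is a false $\Sigma_1$ sentence.

\begin{theorem}[Arithmetical Completeness of $\JT_\CS$]\label{t:jt}
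For each formula $F$ and each finite constant specification $\CS$ for $\JT$, the following are equivalent:
\begin{enumerate}
\item $\JT_\CS\vdash F$;
\item $F$ is valid under $\CS$ in every proof system for $\HA$;
\item $F$ is valid under $\CS$ in $\Sys(\HA,\eta)$;
\item $F$ is valid under $\CS$ in the $\Sigma_1$ proof system $\Sys(\HA^+,\top)$.
\end{enumerate}
In the standard model, the proof predicate of $\Sys(\HA,\eta)$ defines a primitive recursive relation.
\end{theorem}

\begin{proof}
Since $\eta$ is false, $[n]\varphi$ is true in $\Sys(\HA,\eta)$ exactly if $(\top,\varphi)$ is an entry of $n$. This proves the last statement. By soundness, 1 implies 2, 3 and 4, and clearly 2 implies 3. We assume that $\JT_\CS\nvdash F$ and refute 3 and 4.

We have $\Ax\nvdash_\IPC F$. Let $Q:=\bigwedge\Ax$. Let $H\subseteq J$ be the least set that contains $c:A$ for all $(c,A)\in\CS$ and is closed under the clauses in $\Ax$. For atomic propositions $p$ and assertions $j$ define
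\[
\sigma(p):=\rho(p),\qquad
\sigma(j):=\begin{cases}\top&\text{if }j\in H,\\ \eta\land\rho(Q\land j)&\text{if }j\in J\setminus H.\end{cases}
\]
Let $U:=\HA+\eta+\rho(Q)$. By Lemma~\ref{l:eta}, $U\vdash\rho(A)$ exactly if $\Ax\vdash_\IPC A$. Further, $U\vdash\sigma(A)\leftrightarrow\rho(A)$ for the atoms in $\Phi$, and hence for all $A\in\Phi$. Thus
\begin{equation}\label{e:U}
U\vdash\sigma(A)\quad\Longleftrightarrow\quad\Ax\vdash_\IPC A\qquad(A\in\Phi).
\end{equation}
In particular $U\nvdash\sigma(F)$.

We show that $\sigma$ is a solution in $\HA$. If $j\notin H$, then $\HA+\sigma(j)$ includes $U$. So by \eqref{e:U}, $\HA$ proves the $\sigma$-instance of every clause in $\Ax$ with a premise outside $H$, and of $t:B\to B$ whenever $t:B\in J\setminus H$. A clause with all its premises in $H$ has its conclusion in $H$. Hence $\HA\vdash\sigma(A)$ for all $A\in\Ax^-$.

It remains to prove $\HA\vdash\sigma(B)$ for $t:B\in H$. This needs an argument because $\CS$ may be self-referential. Let $\dagger$ fix the atomic propositions, commute with the connectives, and satisfy
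\[
(t:B)^\dagger:=(t:B)\land B^\dagger .
\]
Then $\Ax^-\vdash_\IPC A^\dagger$ for every $A\in\Ax$. For instances of (T) this is trivial. For a clause it follows from the clause itself. For $c:A$ with $(c,A)\in\CS$, the axiom $A$ is either propositional, in which case so is $A^\dagger$, or falls under one of the two previous cases.

If $t:B\in H$, then $\Ax\vdash_\IPC B$. Since $\dagger$ is a substitution on atoms, we get $\Ax^-\vdash_\IPC B^\dagger$, and so
\begin{equation}\label{e:dagger}
\HA\vdash\sigma(B^\dagger)\qquad\text{whenever }t:B\in H .
\end{equation}
Now $\HA\vdash\sigma(A)\leftrightarrow\sigma(A^\dagger)$ follows by induction on $A\in\Phi$. In the case $A=t:B$ we need $\HA\vdash\sigma(t:B)\to\sigma(B^\dagger)$. If $t:B\in H$, this holds by \eqref{e:dagger}. Otherwise we already have $\HA\vdash\sigma(t:B)\to\sigma(B)$, and the induction hypothesis applies. Using \eqref{e:dagger} once more, we obtain $\HA\vdash\sigma(B)$ for $t:B\in H$.

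So $\sigma$ is a solution in $\HA$, and Theorem~\ref{t:transfer} refutes 3. It is also a solution in $\HA^+$. This theory is included in $U$ and proves $\eta\leftrightarrow\Inc$, so in it each $\sigma(j)$ is equivalent to a $\Sigma_1$ sentence. Hence Theorem~\ref{t:transfer} refutes 4 as well.
\end{proof}

Derivations are finite. For an arbitrary $\CS$ it follows that $\JT_\CS\vdash F$ exactly if $F$ is valid in $\Sys(\HA,\eta)$ under some finite part of $\CS$.

The sentence $\theta$ contains implications between $\Sigma_1$ formulas. Some use of implication is unavoidable.

\begin{theorem}[Prenex Proof Predicates]\label{t:prenex}
The formula
\[
x:(\neg p\to q\lor r)\to(\neg p\to q)\lor(\neg p\to r)
\]
is not a theorem of any $\JT_\CS$. It is valid in every proof system for $\HA$ whose proof predicate is $\HA$-equivalent to a prenex formula.
\end{theorem}

\begin{proof}
Erasing all terms maps theorems of $\JT_\CS$ to theorems of $\IPC$. It maps this formula to the Kreisel--Putnam formula, which is not such a theorem.

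For validity, let $\chi$ be prenex with an atomic matrix, and suppose that $\HA\vdash\chi\to(\neg\varphi\to\psi_1\lor\psi_2)$. Let $\xi'$ be the Friedman translation~\cite{Fri78} of $\xi$ by $\neg\neg\varphi$, which replaces each atomic formula $\alpha$ by $\alpha\lor\neg\neg\varphi$. It preserves provability in $\HA$. Moreover, $\HA$ proves $\chi\to\chi'$ and $\neg\varphi\to(\xi'\leftrightarrow\xi)$. The latter yields $\varphi'\to\neg\neg\varphi$, which is equivalent to $(\neg\varphi)'$. So $\HA$ proves $\chi\to\psi_1'\lor\psi_2'$, and therefore $\chi\to(\neg\varphi\to\psi_1)\lor(\neg\varphi\to\psi_2)$. By (P3), this applies to the interpretation of the antecedent.
\end{proof}

\section{\texorpdfstring{$\Sigma_1$}{Sigma-1} Proof Predicates}

We now show that $\JV$ is the logic of the $\Sigma_1$ proof systems for $\HA$. Soundness rests on the next lemma, which is essentially due to Visser~\cite{Vis02}. We include the argument.

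\begin{lemma}\label{l:slash}
Let $\chi$ be a $\Sigma_1$ sentence and $\varepsilon=\bigwedge_{i=1}^n(\varphi_i\to\psi_i)$. Suppose that $\HA\vdash\chi\to(\varepsilon\to\bigvee_{i=n+1}^m\varphi_i)$. Then there are $\Sigma_1$ sentences $\chi_1,\dots,\chi_m$ with
\[
\HA\vdash\chi\to\bigvee_{i=1}^m\chi_i\qquad\text{and}\qquad\HA\vdash\chi_i\to(\varepsilon\to\varphi_i),
\]
and such that $\chi_i=\varphi_i$ whenever $\varphi_i$ is $\Sigma_1$.
\end{lemma}

\begin{proof}
We may assume that $\chi$ and those $\varphi_i$ that are $\Sigma_1$ are strictly $\Sigma_1$. Let $U$ be a finite part of $\HA$, in a finite language, that proves the given implication and contains the equality axioms and defining equations for its symbols. Let $\triangle\varphi$ say that $U+\varepsilon$ proves $\varphi$, with numerals substituted for the free variables.

Define the formalized Aczel slash $\varphi^\#$ as follows. It fixes atomic formulas, commutes with $\land,\lor,\exists$, and satisfies
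\[
(\varphi\to\psi)^\#:=\triangle(\varphi\to\psi)\land(\varphi^\#\to\psi^\#),\qquad
(\forall x\,\varphi)^\#:=\triangle\forall x\,\varphi\land\forall x\,\varphi^\#.
\]
The standard inductions on formulas and on derivations show that $\HA\vdash\varphi^\#\to\triangle\varphi$, and that $U\vdash\varphi$ implies $\HA\vdash\varphi^\#$. Since $\chi^\#=\chi$ and each $\triangle(\varphi_i\to\psi_i)$ is provable, we get
\[
\HA\vdash\chi\land\bigwedge_{i=1}^n(\varphi_i^\#\to\psi_i^\#)\to\bigvee_{i=n+1}^m\varphi_i^\#.
\]
Hence $\PA\vdash\chi\to\bigvee_{i=1}^m\varphi_i^\#$. Let $\chi_i$ be $\varphi_i$ if this sentence is $\Sigma_1$, and $\triangle\varphi_i$ otherwise. Then $\PA\vdash\chi\to\bigvee_i\chi_i$. By $\Pi_2$-conservativity~\cite{Fri78}, $\HA$ proves this too. Finally, $\HA$ proves reflection for its finite part $U$~\cite{Tro73}, so it proves $\triangle\varphi_i\to(\varepsilon\to\varphi_i)$.
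\end{proof}

The case $n=0$, $m=2$ is property (S) of Theorem~\ref{t:transfer}. So $\Sys(\HA,\top)$ is a $\Sigma_1$ proof system with splitting. Applying the lemma to (P3) validates (V), which gives soundness.

\begin{lemma}[Soundness of $\JV_\CS$]\label{l:soundjv}
Every theorem of $\JV_\CS$ is valid under $\CS$ in every $\Sigma_1$ proof system with splitting for $\HA$.
\end{lemma}

Completeness takes two steps. From prime sets we extract a finite countermodel, and from the countermodel we build a solution.

For the next two lemmas, prime sets are taken in $\JV$ with an axiomatically appropriate constant specification. Fix a set $\mathcal U$ of terms that contains the constants and is closed under the operations, and put
\[
\Delta^\circ:=\{A\mid t:A\in\Delta\text{ for some }t\in\mathcal U\}.
\]

\begin{lemma}\label{l:circ}
Let $\Delta$ be prime. Then $\Delta^\circ$ is prime and $\Delta^{\circ\circ}=\Delta^\circ\subseteq\Delta$. Every assertion $t:A\in\Delta$ with $t\in\mathcal U$ belongs to $\Delta^\circ$.
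\end{lemma}

\begin{proof}
The set $\Delta^\circ$ is deductively closed by internalization and (J), and it has the disjunction property by (D). By (T) it is included in $\Delta$, so it is consistent. The last claim follows from (4), and it implies $\Delta^\circ\subseteq\Delta^{\circ\circ}$.
\end{proof}

The following lemma adapts Iemhoff's construction of tight predecessors~\cite{Iem01}.

\begin{lemma}[Extension Lemma]\label{l:ext}
Let $\Delta$ be prime, and let $\Theta$ be the intersection of finitely many prime sets that include $\Delta^\circ$. The empty intersection is the set of all formulas. Then there is a prime set $\Gamma$ such that
\begin{itemize}
\item[(i)] $\Delta^\circ\subseteq\Gamma\subseteq\Theta$;
\item[(ii)] $\Gamma$ and $\Delta^\circ$ contain the same assertions;
\item[(iii)] if $A\to B\in\Theta$ and $A\notin\Gamma$, then $A\to B\in\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
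Let $\mathcal N$ consist of the formulas outside $\Theta$ and the assertions outside $\Delta^\circ$. Let $\mathcal E:=\{A\to B\in\Theta\mid A\in\mathcal N\}$. We claim that $\Delta^\circ\cup\mathcal E$ derives no finite disjunction of members of $\mathcal N$.

Otherwise $\Delta^\circ$ contains a formula $C=E\to\bigvee_{i=n+1}^mA_i$, where $E=\bigwedge_{i=1}^n(A_i\to B_i)$ is in $\Theta$ and $A_1,\dots,A_m\in\mathcal N$. By Lemma~\ref{l:circ} it contains some $t:C$, so by (V) it contains some $E[A_i]$. If $A_i$ is an assertion, then $A_i\in\Delta^\circ\subseteq\Theta$. If it is not, then $E\to A_i\in\Theta$ and so $A_i\in\Theta$. Both cases contradict $A_i\in\mathcal N$.

Let $\Gamma\supseteq\Delta^\circ\cup\mathcal E$ be maximal among the sets that derive no such disjunction. Then $\Gamma$ is prime and disjoint from $\mathcal N$, which gives (i) and (ii). Let $A\to B\in\Theta$ and $A\notin\Gamma$. By maximality, $\Gamma\vdash A\to\bigvee_l N_l$ for finitely many $N_l\in\mathcal N$. Each formula $N_l\to(A\to B)$ is in $\mathcal E$. Hence $\Gamma\vdash A\to B$.
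\end{proof}

\begin{definition}[Countermodel]
Fix $F$ and a finite $\CS$. A \emph{type} is a set $Z$ with $\Ax\subseteq Z\subseteq\Phi$ and $\bot\notin Z$ that satisfies the following for the formulas in $\Phi$:
\begin{itemize}
\item a conjunction is in $Z$ iff both conjuncts are, and a disjunction is in $Z$ iff some disjunct is;
\item if $A\to B\in Z$ and $A\in Z$, then $B\in Z$; if $B\in Z$, then $A\to B\in Z$.
\end{itemize}
A \emph{countermodel} of $(F,\CS)$ is a finite rooted tree $(W,\le)$ with a set of types $\mathcal S_u$ and a type $Z_u\in\mathcal S_u$ for each node $u$, such that:
\begin{itemize}
\item[(C1)] $F$ is not in the type at the root. If $u\le v$, then $Z_u\subseteq Z_v$ and $\mathcal S_u\supseteq\mathcal S_v$.
\item[(C2)] If $A\to B\in\Phi\setminus Z_u$, then $A\in Z_v$ and $B\notin Z_v$ for some $v\ge u$.
\item[(C3)] Let $Y$ be the intersection of a subset of $\mathcal S_u$, the empty intersection being $\Phi$. Then some $Z\in\mathcal S_u$ satisfies $Z\subseteq Y$ and $Z\cap J=Z_u\cap J$, and contains every $A\to B\in Y$ with $A\notin Z$.
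\end{itemize}
\end{definition}

\begin{lemma}\label{l:counter}
Let $\CS'\supseteq\CS$ be axiomatically appropriate. If $\JV_{\CS'}\nvdash F$, then $(F,\CS)$ has a countermodel whose depth and branching are at most $|\Phi|$.
\end{lemma}

\begin{proof}
Let $\mathcal U$ be the set of all terms. We attach a prime set $\Delta_u$ to each node, beginning with one that omits $F$. For each $A\to B\in\Phi\setminus\Delta_u$ with $A\notin\Delta_u$, give $u$ a child $v$ with $\Delta_u\cup\{A\}\subseteq\Delta_v$ and $B\notin\Delta_v$. The sets $\Delta_u\cap\Phi$ grow strictly along branches, which gives the bounds. Put
\[
Z_u:=\Delta_u\cap\Phi,\qquad\mathcal S_u:=\{\Gamma\cap\Phi\mid\Gamma\supseteq\Delta_u^\circ\text{ is prime}\}.
\]
Then (C1) holds, and so does (C2), where we take $v=u$ if $A\in\Delta_u$. Since $\Delta_u$ and $\Delta_u^\circ$ contain the same assertions, the extension lemma gives (C3).
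\end{proof}

For the second step we use a theorem of Visser. A propositional formula is \emph{NNIL} if no implication occurs in the antecedent of an implication.

\begin{theorem}[Visser~\cite{Vis02}]\label{t:visser}
Let $N$ and $C$ be propositional formulas such that $N$ is NNIL and $N\nvdash_\IPC C$. Then there is a substitution $\tau$ of $\Sigma_1$ sentences with $\HA\vdash\tau N$ and $\HA\nvdash\tau C$.
\end{theorem}

\begin{lemma}\label{l:solution}
If $(F,\CS)$ has a countermodel, then it has a solution $\sigma$ in $\HA$ that maps assertions to $\Sigma_1$ sentences and satisfies $\HA\nvdash\sigma(F)$.
\end{lemma}

\begin{proof}
Let $V$ be the set of atomic propositions in $\Phi$. Take new variables $a_u$ for $u\in W$. Let $N$ be the conjunction of the variable of the root, the formulas $a_v\to a_u$ for $u\le v$, and the formulas $\neg(a_u\land a_v)$ for incomparable $u,v$. This formula is NNIL.

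In this proof a \emph{model} is a finite Kripke model of $N$ over $V$ and the $a_u$. Each node $k$ of a model has a \emph{label} $h(k)$, the greatest $u$ with $k\Vdash a_u$. The map $h$ is monotone. Let $\pi$ be the substitution that fixes $V$ and maps $j\in J$ to $\bigvee\{a_u\mid j\in Z_u\}$. Thus $k\Vdash\pi j$ iff $j\in Z_{h(k)}$. Put $\tp(k):=\{A\in\Phi\mid k\Vdash\pi A\}$ and
\[
G:=\bigwedge_{u\in W}\ \bigwedge_{Z\subseteq\Phi,\ Z\notin\mathcal S_u}
\Bigl(a_u\land\bigwedge_{A\in Z}\pi A\to\bigvee_{A\in\Phi\setminus Z}\pi A\Bigr).
\]
By (C1), $k\Vdash G$ iff $\tp(l)\in\mathcal S_{h(l)}$ for all $l\ge k$. In particular $N,G\vdash_\IPC\pi A$ for all $A\in\Ax$.

\emph{Step 1. If all nodes of a rooted model other than its root $k$ force $G$, then the valuation of $V$ at $k$ can be changed so that $k$ forces $G$.}

Let $u=h(k)$ and $Y=\bigcap_{l>k}\tp(l)$. All these types are in $\mathcal S_u$, so (C3) provides a type $Z$. Make exactly the variables in $Z\cap V$ true at $k$. This respects monotonicity because $Z\subseteq Y$.

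We show by induction that $k\Vdash\pi A$ iff $A\in Z$. For assertions use $Z\cap J=Z_u\cap J$. Only the case of implications remains nontrivial. By the induction hypothesis, $k\Vdash\pi(A\to B)$ iff $A\to B\in Y$ and either $A\notin Z$ or $B\in Z$. By (C3) and the definition of a type, this is equivalent to $A\to B\in Z$. So $\tp(k)=Z\in\mathcal S_u$.

\emph{Step 2. There is a substitution $\zeta$ that fixes the $a_u$ and satisfies $N\vdash_\IPC\zeta G$ and $G\vdash_\IPC\zeta p\leftrightarrow p$ for $p\in V$.}

We follow Ghilardi~\cite{Ghi99}. List the subsets of $V$ without repetitions as $b_1,\dots,b_e$, in order of nonincreasing size. Let $\zeta_i$ fix the $a_u$ and map $p\in V$ to $G\to p$ if $p\in b_i$, and to $G\land p$ otherwise. Put $\zeta:=\zeta_1\circ\dots\circ\zeta_e$. The second property is clear.

Given a model $K_0$, let $K_i$ be the model on the same frame in which a variable holds wherever its $\zeta_i$-image holds in $K_{i-1}$. We have to show that $G$ holds throughout $K_e$. Two facts follow from the definition of $\zeta_i$.
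\begin{itemize}
\item Once a node forces $G$, the valuations at and above it stay fixed.
\item If $k$ does not force $G$ in $K_{i-1}$, then the variables of $V$ true at $k$ in $K_i$ are those $p\in b_i$ that hold in $K_{i-1}$ at all nodes above $k$ that force $G$.
\end{itemize}
Suppose that $k$ is a maximal node not forcing $G$ in $K_e$. By Step 1, some valuation $b_i$ at $k$ would make $G$ true in the submodel of $K_e$ generated by $k$. In particular, $b_i$ is included in the final valuation of every $l>k$.

If such an $l$ first forced $G$ in $K_{i'}$ with $i'>i$, then its final valuation would be included in $b_{i'}$. This would give $b_i\subseteq b_{i'}$, contrary to the choice of the list. So in $K_i$ all $l>k$ force $G$ and have their final valuations. By the second fact, the valuation of $k$ in $K_i$ is $b_i$. Hence $k$ forces $G$ in $K_i$, and therefore in $K_e$. This is a contradiction.

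\emph{Step 3. The solution.}

Make $W$ a model by giving $u$ the label $u$ and the valuation $Z_u\cap V$. By (C1) and (C2), $\tp(u)=Z_u$. So $W$ forces $G$, and its root refutes $\pi F$ and hence $\zeta\pi F$. Together with Step 2 this gives
\begin{equation}\label{e:zeta}
N\nvdash_\IPC\zeta\pi F\qquad\text{and}\qquad N\vdash_\IPC\zeta\pi A\quad\text{for all }A\in\Ax .
\end{equation}
Apply Theorem~\ref{t:visser} to $N$ and $\zeta\pi F$, and put $\sigma:=\tau\zeta\pi$. For $j\in J$, the sentence $\sigma(j)$ is a disjunction of sentences $\tau a_u$, so it is $\Sigma_1$.
\end{proof}

\begin{theorem}[Arithmetical Completeness of $\JV$]\label{t:jv}
For each formula $F$ and each finite constant specification $\CS$ for $\JV$, the following are equivalent:
\begin{enumerate}
\item $F$ is valid under $\CS$ in every $\Sigma_1$ proof system with splitting for $\HA$;
\item $F$ is valid under $\CS$ in $\Sys(\HA,\top)$;
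\item $(F,\CS)$ has no countermodel;
\item $\JV_{\CS'}\vdash F$ for every axiomatically appropriate $\CS'\supseteq\CS$.
\end{enumerate}
If $\dd$ occurs neither in $F$ nor in $\CS$, then ``with splitting'' can be omitted in 1.

In particular, for axiomatically appropriate $\CS'$, the theorems of $\JV_{\CS'}$ are exactly the formulas that satisfy 1 for some finite $\CS\subseteq\CS'$.
\end{theorem}

\begin{proof}
Clearly 1 implies 2. By Lemma~\ref{l:solution} and Theorem~\ref{t:transfer}, 2 implies 3. By Lemma~\ref{l:counter}, 3 implies 4.

Assume 4, and let $*$ be an interpretation as in 1 that respects $\CS$. Enumerate the axioms as $A_0,A_1,\dots$ Choose distinct constants $c_i$ such that $c_i$ does not occur in $F,\CS,A_0,\dots,A_i$. We redefine $c_0^*,c_1^*,\dots$ in turn. When we reach $c_i$, the sentence $A_i^*$ has its final form, and it is provable by Lemma~\ref{l:soundjv}. By (P1) we can choose $c_i^*$ with $\HA\vdash[c_i^*]A_i^*$. The new interpretation agrees with the old one on $F$, and it respects the axiomatically appropriate specification $\CS\cup\{(c_i,A_i)\mid i\ge0\}$. So $\HA\vdash F^*$ by 4 and soundness.

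Now suppose that $\dd$ does not occur, and that an interpretation respecting $\CS$ refutes $F$ in some $\Sigma_1$ proof system. Its restriction to the atoms in $\Phi$ is a solution that maps assertions to $\Sigma_1$ sentences. By Theorem~\ref{t:transfer}, 2 fails.

The final statement follows from soundness and the implication from 1 to 4.
\end{proof}

\begin{theorem}[Complexity]\label{t:complexity}
Given $F$ and a finite $\CS$, it is coNEXP-complete to decide whether the conditions of Theorem~\ref{t:jv} hold. Hardness holds already for empty $\CS$ and formulas with a single assertion.
\end{theorem}

\begin{proof}
If the conditions fail, then Lemma~\ref{l:counter} gives a countermodel of exponential size. It can be checked in exponential time. For (C3), run through all $Y\subseteq\Phi$ and test whether $Y$ is the intersection of the members of $\mathcal S_u$ that include it.

Admissibility of rules in $\IPC$ is coNEXP-complete by a theorem of Je\v r\'abek~\cite{Jer07}. Let $A$ and $B$ contain no assertions, and let $F:=(x:A)\to B$. We show that the rule $A/B$ is admissible iff $(F,\varnothing)$ satisfies the conditions. Here $\Ax=\{x:A\to A\}$.

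Suppose that $\vdash_\IPC\xi A$ and $\nvdash_\IPC\xi B$ for a substitution $\xi$. Theorem~\ref{t:visser} with $N=\top$ gives $\tau$ with $\HA\nvdash\tau\xi B$. Extend $\tau\xi$ by mapping $x:A$ to $\top$. This is a solution under which $F$ is unprovable, so condition 2 fails.

Conversely, take a countermodel and a node $v$ with $x:A\in Z_v$ and $B\notin Z_v$. We use the notation of Lemma~\ref{l:solution}. Let $\kappa$ replace $a_u$ by $\top$ if $u\le v$, and by $\bot$ otherwise. Then $\kappa N$ and $\kappa\zeta\pi(x:A)$ are provable, so $\vdash_\IPC\kappa\zeta A$ by \eqref{e:zeta}. Take the part of the model $W$ above $v$ and give all its nodes the label $v$. The only assertion holds throughout this part, so the types are unchanged, and they lie in $\mathcal S_v$. Hence this model forces $G$, and $v$ refutes $\kappa\zeta B$. So $A/B$ is not admissible.
\end{proof}

\section{Realization}

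Finally, we determine the modal logics behind the two semantics.

\begin{definition}[Modal Logics]
The logic $\iS$ extends intuitionistic propositional logic by the necessitation rule and the axioms $\Box(A\to B)\to(\Box A\to\Box B)$, $\Box A\to A$ and $\Box A\to\Box\Box A$. The logic $\iSV$ has in addition
\[
\Box(A\lor B)\to\Box A\lor\Box B\qquad\text{and}\qquad
\Box\Bigl(E\to\bigvee_{i=n+1}^mA_i\Bigr)\to\bigvee_{i=1}^mE[A_i].
\]
Here $E$ is as in (V), and $E[A]$ is $A$ if $A$ has the form $\Box B$, and $E\to A$ otherwise.

A \emph{realization} of a modal formula replaces each occurrence of $\Box$ by a term. It is \emph{normal} if the negative occurrences are replaced by distinct variables.
\end{definition}

The next proof combines a canonical model, as in Fitting's semantic method~\cite{Fit05}, with provisional variables, as in~\cite{Art01}.

\begin{theorem}[Realization of $\iSV$]\label{t:real}
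Let $\CS$ be total. Every theorem of $\iSV$ has a normal realization that is provable in $\JV_\CS$.
\end{theorem}

\begin{proof}
Let $\iSV\vdash F$. Obtain $F^r$ by replacing the occurrences of $\Box$ by distinct variables. Let $v_1:C_1,\dots,v_k:C_k$ be the subformulas of $F^r$ that come from positive occurrences. Let $\mathcal U$ be the set of terms without $v_1,\dots,v_k$. For $i\le k$ and $s\in\mathcal U$ choose distinct variables $y_{i,s}$ that do not occur in $F^r$, and put
\[
\Lambda:=\{\,y_{i,s}:(s:C_i\to v_i:C_i)\mid i\le k,\ s\in\mathcal U\,\}.
\]
Consider the prime sets that include $\Lambda$, ordered by inclusion. By Lemma~\ref{l:circ} they are closed under $\Delta\mapsto\Delta^\circ$. Define forcing by the intuitionistic clauses together with
\[
\Delta\Vdash p\iff p\in\Delta,\qquad\qquad\Delta\Vdash\Box A\iff\Delta^\circ\Vdash A .
\]
The map $\circ$ is monotone, and $\Delta^{\circ\circ}=\Delta^\circ\subseteq\Delta$. Hence forcing is monotone, and the model validates $\iS$ and the distribution of $\Box$ over $\lor$.

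For the remaining axiom, suppose that $\Delta$ forces no $E[A_i]$. For each $A_i$ that is not of the form $\Box B$, choose $\Gamma_i\supseteq\Delta$ that forces $E$ but not $A_i$. Apply the extension lemma to the intersection $\Theta$ of these sets, and let $\Gamma$ be the result. By (ii) we have $\Gamma^\circ=\Delta^\circ$. Together with (i), this shows that $\Gamma$ forces no $A_i$. By (iii), every proper prime extension of $\Gamma$ includes $\Theta$. Being prime, it includes some $\Gamma_i$, and so it forces $E$. It follows that $\Gamma$ forces $E$. Since $\Gamma\supseteq\Delta^\circ$, the set $\Delta$ does not force the antecedent of the axiom.

Thus $F$ is forced everywhere. For an occurrence of a subformula $A$ in $F$, let $A^r$ be the corresponding part of $F^r$. By simultaneous induction,
\[
\Delta\Vdash A\Rightarrow A^r\in\Delta\quad\text{for positive }A,\qquad
A^r\in\Delta\Rightarrow\Delta\Vdash A\quad\text{for negative }A .
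\]
The propositional cases are as in the truth lemma of~\cite{MS16a}. Let $\Box B$ be positive with $(\Box B)^r=v_i:C_i$, and suppose that $\Delta\Vdash\Box B$. Then $C_i\in\Delta^\circ$, so $s:C_i\in\Delta$ for some $s\in\mathcal U$. By $\Lambda$ and (T) we get $v_i:C_i\in\Delta$. Let $\Box B$ be negative with $(\Box B)^r=x:B^r\in\Delta$. Then $B^r\in\Delta^\circ$ because $x\in\mathcal U$, and so $\Delta\Vdash\Box B$.

Hence $\Lambda_0\vdash F^r$ for a finite $\Lambda_0\subseteq\Lambda$. Fix $i$, and let $s_1,\dots,s_l$ be the terms $s$ such that the member of $\Lambda$ indexed by $(i,s)$ is in $\Lambda_0$. We may assume $l\ge1$. There are terms $g_1,\dots,g_l$ without variables such that
\[
\vdash g_j:\bigl(t_j:C\to(t_1+\dots+t_l):C\bigr)
\]
for all terms $t_1,\dots,t_l$ and all formulas $C$. Indeed, the inner implication has a derivation whose shape depends only on $j$ and $l$, and every constant justifies every axiom.

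For all $i$, first substitute $g_j$ for $y_{i,s_j}$. Then substitute for $v_i$ the sum of the terms into which $s_1,\dots,s_l$ have been turned. Substitution preserves derivability because $\CS$ is total. The members of $\Lambda_0$ become theorems, and $F^r$ becomes a normal realization of $F$.
\end{proof}

\begin{corollary}[Provability Semantics for $\iS$ and $\iSV$]\label{c:modal}
Let $F$ be a modal formula.
\begin{enumerate}
\item $\iS\vdash F$ iff some realization of $F$ without $\dd$ is valid, under some finite constant specification for $\JT$, in all proof systems for $\HA$.
\item $\iSV\vdash F$ iff some realization of $F$ is valid, under some finite constant specification for $\JV$, in all $\Sigma_1$ proof systems with splitting for $\HA$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\cite{MS16b}, every theorem of $\iS$ has a realization that is provable in $\JT$ with the total constant specification. Theorem~\ref{t:real} gives the same for $\iSV$ and $\JV$. So soundness yields both implications from left to right.

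Conversely, a valid realization is derivable with the total constant specification, by Theorem~\ref{t:jt} or Theorem~\ref{t:jv}. Replacing every $t:A$ in the derivation by $\Box A$ gives a derivation of $F$ in $\iS$ or $\iSV$, respectively.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Art01} S.~N. Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic}, 7(1):1--36, 2001.

\bibitem{AI07} S.~N. Artemov and R.~Iemhoff. The basic intuitionistic logic of proofs. \emph{Journal of Symbolic Logic}, 72(2):439--451, 2007.

\bibitem{Bla18} R.~Blanck. Hierarchical incompleteness results for arithmetically definable fragments of arithmetic. arXiv:1803.01762, 2018.

\bibitem{BE17} R.~Blanck and A.~Enayat. Marginalia on a theorem of Woodin. \emph{Journal of Symbolic Logic}, 82(1):359--374, 2017.

\bibitem{Das11} E.~Dashkov. Arithmetical completeness of the intuitionistic logic of proofs. \emph{Journal of Logic and Computation}, 21(4):665--682, 2011.

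\bibitem{Fit05} M.~Fitting. The logic of proofs, semantically. \emph{Annals of Pure and Applied Logic}, 132(1):1--25, 2005.

\bibitem{Fri78} H.~Friedman. Classically and intuitionistically provably recursive functions. In \emph{Higher Set Theory}, Lecture Notes in Mathematics 669. Springer, 1978.

\bibitem{Ghi99} S.~Ghilardi. Unification in intuitionistic logic. \emph{Journal of Symbolic Logic}, 64(2):859--880, 1999.

\bibitem{Iem01} R.~Iemhoff. On the admissible rules of intuitionistic propositional logic. \emph{Journal of Symbolic Logic}, 66(1):281--294, 2001.

\bibitem{Jer07} E.~Je\v r\'abek. Complexity of admissible rules. \emph{Archive for Mathematical Logic}, 46(2):73--92, 2007.

\bibitem{dJV96} D.~de Jongh and A.~Visser. Embeddings of Heyting algebras. In \emph{Logic: From Foundations to Applications}. Oxford University Press, 1996.

\bibitem{MS16a} M.~Marti and T.~Studer. Modular models for intuitionistic justification logic. arXiv:1604.07181, 2016.

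\bibitem{MS16b} M.~Marti and T.~Studer. Intuitionistic modal logic made explicit. \emph{IfCoLog Journal of Logics and their Applications}, 3(5), 2016.

\bibitem{MS18} M.~Marti and T.~Studer. The internalized disjunction property for intuitionistic justification logic. In \emph{Advances in Modal Logic, Volume 12}. College Publications, 2018.

\bibitem{Moj22} M.~Mojtahedi. Relative unification in intuitionistic logic: Towards provability logic of HA. arXiv:2206.00446, 2022.

\bibitem{Smo73} C.~Smory\'nski. Applications of Kripke models. Chapter V of~\cite{Tro73}.

\bibitem{Tro73} A.~S. Troelstra, editor. \emph{Metamathematical Investigation of Intuitionistic Arithmetic and Analysis}. Lecture Notes in Mathematics 344. Springer, 1973.

\bibitem{Vis02} A.~Visser. Substitutions of $\Sigma^0_1$-sentences: explorations between intuitionistic propositional logic and intuitionistic arithmetic. \emph{Annals of Pure and Applied Logic}, 114:227--271, 2002.

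\bibitem{Woo11} W.~H. Woodin. A potential subtlety concerning the distinction between determinism and nondeterminism. In \emph{Infinity: New Research Frontiers}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
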